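# Sharp Robustness Bounds for Matching Markets Generated by Random Regular Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Durvasula's utility-based model of stable matching, the robustness of a market is the largest multiplicative error in the utilities that can never change the outcome of deferred acceptance. When utilities are negative distances in a metric space, low-distortion embeddings give upper bounds on the robustness. Constant-degree expanders are the extremal examples for these embeddings, and Durvasula conjectured that they generate optimally robust markets.

We show that typical expanders do not, and we determine how robust they are. Fix $d\ge3$, and let $G$ be a uniformly random $d$-regular graph on $N$ vertices with unit edge lengths. With high probability, the largest market that $G$ generates has $(1+o(1))\sqrt{(2+\sqrt3)\log_{d-1}N}$ agents on each side. As the market size $n$ tends to infinity, no market generated by $G$ has robustness above $1+(2+\sqrt3+o(1))/n^2$, however large $N$ is. This value is attained when $(\log N)/n^2\to\infty$. Euclidean markets reach $1+\Omega(n^{-3/2})$, so large markets generated by random expanders are less robust than the best Euclidean ones.

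## 1 Introduction

In a two-sided market, the deferred acceptance algorithm [8] turns the participants' rankings into a stable matching. Those rankings are expensive to learn, and in the worst case $\Omega(n^2)$ bits about them must be communicated when each side has $n$ members [9, 14]. Durvasula [6] proposed a cardinal version of this problem. Agents know their utilities only up to a multiplicative error, and the *robustness* $\xi$ of a market is the largest error under which the man-optimal and woman-optimal stable matchings are guaranteed to be correct. The smaller $\xi$ is, the longer agents must spend learning.

The main results of [6] concern markets in which utility is negative distance in a *generating metric space* $\mathcal X$. Such a space must accommodate every preference profile. Table 1 lists the bounds.

| Generating space | Bound in [6] | Tool |
|---|---|---|
| Subset of a Banach space | $\xi\le3$ | Condorcet cycle |
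| Finite space $\mathcal X$ | $\xi=O(\log\lvert\mathcal X\rvert)$ | Bourgain's embedding |
| Graph of genus $g$ | $\xi=O(n^2\log g)$ | Sidiropoulos's embedding |

*Table 1. Earlier upper bounds on robustness.*

Both embeddings are optimal on constant-degree expanders. This led to the conjecture [6, Section 7] that expanders generate markets of optimal robustness, and hence of minimal communication requirements. Every finite metric space is isometric to a subset of $\ell_\infty$, so the first row of Table 1 in fact covers all of them. The meaningful question is therefore how large $\xi-1$ can be, and whether expanders make it largest.

We answer this question for the standard family of expanders, random regular graphs. Let $G$ be a random $d$-regular graph on $N$ vertices, with $d\ge3$ fixed, and put
$$L=\log_{d-1}N,\qquad \kappa=2+\sqrt3 .$$
Let $\xi_n(G)$ be the best robustness of a market of size $n$ generated by $G$, with $\xi_n(G)=1$ if there is none. We prove that for each $\gamma\in(0,1)$ there is an $n_0$ such that, with high probability, every $n\ge n_0$ satisfies
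$$\frac1L\left\lfloor\frac{(\kappa-\gamma)L}{n^2}\right\rfloor\ \le\ \xi_n(G)-1\ \le\ \frac{1+\gamma}{L}\left\lfloor\frac{(\kappa+\gamma)L}{n^2}\right\rfloor. \tag{1}$$
This locates the size at which $G$ first generates a market, and it gives the best robustness from that size onward. For large $n$, the result falls short of what a simple Euclidean construction achieves.

Preference profiles have mostly been represented in normed spaces [3, 12], where the question is the dimension. For random regular graphs, the closest work we know of concerns their diameter [5], their geodesics [2], and their nonlinear spectral gaps [1, 7, 13]. The last line of work includes the use of sparsity of small subgraphs to control the metric [13]. These results do not determine which arrays of distances occur, and we need that information to relative accuracy $n^{-2}$. We borrow two further ideas. Our lower bound applies a martingale inequality to a maximum family of disjoint copies, following Bollobás [4]. Our upper bound uses a subgraph that minimizes a linear potential, in the manner of the closures of Shelah and Spencer [15] and Hrushovski [11].

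Section 2 recalls the model. Section 3 gives the Euclidean benchmark and explains the constant $\kappa$. Sections 4 and 5 prove the two sides of (1), and Section 6 discusses consequences and open problems.

## 2 Preliminaries

### 2.1 Markets and Generating Spaces

A *profile* $R$ gives each of $n$ agents a strict ranking of $n$ alternatives. We write $xR_ax'$ if agent $a$ prefers $x$ to $x'$, and $\operatorname{rk}_a(x)\in[n]$ for the position of $x$ in the list of $a$.

**Definition 2.1 (Realization).** A *realization* of $R$ in a metric space places the agents and alternatives at points, not necessarily distinct, so that $xR_ax'$ implies $\operatorname{dist}(a,x)<\operatorname{dist}(a,x')$. Its *margin* is the least ratio $\operatorname{dist}(a,x')/\operatorname{dist}(a,x)$ over all $xR_ax'$. A ratio with denominator zero is infinite.

A *market profile* $U$ assigns to every profile $R$ nonpositive utilities $U[R](a,x)$ that induce $R$. A space *generates* $U$ if each $U[R]$ is the negative distance in some realization of $R$. A *matching market* consists of one market profile for each side. It is *$C$-robust* if, for all preferences on both sides, multiplying each utility by its own factor in $[1,C]$ leaves the man-optimal and woman-optimal stable matchings unchanged. Its *robustness* is the supremum of such $C$.

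By [6, Theorem 3.2 and Equation (2)], the robustness equals the least ratio $U[R](a,x')/U[R](a,x)$ over both sides, all $R$, and all $xR_ax'$. This motivates the following definition.

**Definition 2.2 (Robustness of a Space).** For a finite metric space $\mathcal X$, let $\xi_n(\mathcal X)$ be the minimum, over profiles $R$ of size $n$, of the largest margin of a realization of $R$ in $\mathcal X$. Set $\xi_n(\mathcal X)=1$ if some profile has no realization.

Thus $\mathcal X$ generates a market profile of size $n$ exactly when $\xi_n(\mathcal X)>1$. Any market with one side generated by $\mathcal X$ has robustness at most $\xi_n(\mathcal X)$, and optimal realizations on both sides attain this value. If $\xi_n(\mathcal X)=1$, the same holds for all larger $n$, since an unrealizable profile can be extended.

### 2.2 Random Regular Graphs

Throughout, $d\ge3$ is fixed, $dN$ is even, and $M=\lceil(\ln L)^2\rceil$. The phrase *with high probability* (w.h.p.) refers to $N\to\infty$. For a graph $J$ with $v(J)$ vertices and $e(J)$ edges, put $\chi(J)=v(J)-e(J)$.

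In the *pairing model*, $N$ cells of $d$ points each are matched uniformly at random, giving a multigraph on the cells. We use three published facts.

* **(F1)** The multigraph is simple with probability bounded away from zero. Conditioned on this, it is a uniform $d$-regular graph [16].
* **(F2)** W.h.p. a random $d$-regular graph has diameter at most $L+O(\log L)$ [5].
* **(F3)** A *switching* replaces two pairs by two other pairs on the same four points. If a switching changes $Y$ by at most $b$, then $\Pr[|Y-\mathrm EY|\ge z]\le2\exp(-z^2/(dNb^2))$ [16, Theorem 2.19].

A *copy* of $J$ assigns distinct cells to the vertices and, at each vertex, distinct points of its cell to the incident edges. The copy is *present* if the two points of every edge are paired. Any $e\le L^4$ specified disjoint pairs occur with probability $(1+o(1))(dN)^{-e}$. So for $J$ with at most $L^4$ vertices and edges, the expected number of present copies is $(1+o(1))\mu(J)$, where
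$$\mu(J)=N^{v(J)}(dN)^{-e(J)}\prod_{w\in J}(d)_{\deg w}$$
and $(d)_k$ is the falling factorial. Replacing each $(d)_k$ by $d(d-1)^{k-1}$ turns this expression into
$$\left(\tfrac d{d-1}\right)^{\chi(J)}(d-1)^{e(J)+L\chi(J)}. \tag{2}$$

## 3 Warming Up: A Benchmark and a Budget

We first record what Euclidean space achieves. The construction is a normalization of the usual simplex representation of a profile [3, 12].

**Proposition 3.1.** *For $n\ge2$, some finite $\mathcal X\subset\mathbb R^n$ with the Euclidean metric has $\xi_n(\mathcal X)\ge1+\frac12n^{-3/2}$.*

*Proof.* Place $x$ at the basis vector $e_x$, and place $a$ at $z_a=n^{-3/2}\sum_x(n-\operatorname{rk}_a(x))e_x$. Then $\|z_a\|^2\le1/3$ and
$$\|z_a-e_x\|^2=1+\|z_a\|^2-2n^{-3/2}(n-\operatorname{rk}_a(x))\le4/3 .$$
Consecutive squared distances thus have ratio at least $1+\frac32n^{-3/2}\ge(1+\frac12n^{-3/2})^2$. Take all the points used by all profiles. ∎

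Next we give the two properties that limit a random regular graph. The second is a standard sparsity estimate, which we need with its exact leading constant.

**Lemma 3.2.** *W.h.p. $G$ has diameter at most $L+M$, and every subgraph $J$ with at most $L^3$ edges satisfies $e(J)+(L-M)\chi(J)\ge0$.*

*Proof.* The first claim follows from (F2). For the second, consider a minimal counterexample $J$. The expression is additive over components and decreases when a leaf is deleted. Hence $J$ is connected, has minimum degree at least two, and has $r=-\chi(J)\ge1$ and $e(J)<(L-M)r$.

Such a graph subdivides a multigraph with at most $2r$ vertices and $3r$ edges, so there are $L^{O(r)}$ possibilities for each $r$. By (2), each has $\mu(J)\le(d-1)^{-Mr}$. The sum over $r\ge1$ is $o(1)$, and (F1) completes the proof. ∎

Informally, Lemma 3.2 is a budget. Each agent and alternative contributes one unit, and each separate path of length $(1-\delta)L$ between them costs $\delta$. With margin $1+\epsilon$, a pair of rank $k$ costs about $\epsilon(n-k)$. If all agents have the same $yn$ favorite alternatives, those pairs cost $\epsilon n^3(y-y^2/2)$ against a budget of $(1+y)n$. The constant $\kappa$ comes from the inequality
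$$\kappa\,(y-y^2/2)\le1+y,\qquad\text{with equality at }y=\tau:=\sqrt3-1. \tag{3}$$
Indeed, the difference of the two sides is $\frac\kappa2(y-\tau)^2$.

This calculation is only a guide. We must show that the budget can really be spent, and that sharing paths among several pairs cannot stretch it.

## 4 Lower Bounds on Robustness

**Theorem 4.1.** *Fix $d\ge3$ and $\gamma\in(0,1)$. There is an $n_0$ such that w.h.p., for all $n\ge n_0$,*
$$\xi_n(G)\ge1+\Delta/L,\qquad\text{where }\Delta=\lfloor(\kappa-\gamma)L/n^2\rfloor .$$

The argument has two steps. We first build a graph that realizes a given profile, and check that none of its subgraphs exceeds the budget. We then find it in $G$, without shortcuts, with probability high enough to cover all profiles at once.

We may assume $\Delta\ge1$, so $n\le2\sqrt L$. All estimates below are uniform in $n$ and in the profile. Given $R$, we aim for the distances
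$$\ell_{ax}=\lfloor L\rfloor-M-\Delta(n-\operatorname{rk}_a(x)),$$
which have margin at least $1+\Delta/L$.

Let $h=\lceil\log_2n\rceil$. Make each agent and alternative the root of its own binary tree with $n$ leaves, all at depth $h$. Call the vertices of these trees *nodes*, and replace each tree edge by a path of length $M$. For each pair $(a,x)$, join a leaf of the tree of $a$ to a leaf of the tree of $x$ by a *bridge* of length $\ell_{ax}-2hM$, using each leaf once. Call the resulting graph $W$. Its *segments* are the bridges and the subdivided tree edges.

The graph $W$ has maximum degree three and at most $4L^2$ vertices and edges. For large $n_0$ and $L$, every bridge has length between $0.9L$ and $L$. Hence $\operatorname{dist}_W(a,x)=\ell_{ax}$, and $W$ has girth greater than $2L$.

**Lemma 4.2.** *If a connected subgraph $J\subseteq W$ contains $q$ whole segments, then $e(J)+L\chi(J)\ge L+Mq$.*

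*Proof.* The claim is clear if $J$ contains no node. Otherwise delete the partial segments, which lowers $e(J)$ and preserves $\chi(J)$. If $J$ has $\nu$ nodes, we must show that
$$\sum_{\text{segments of }J}(L+M-\text{length})\le L(\nu-1).$$
Suppose $J$ meets the trees of a set $A$ of $s$ agents and a set $X$ of $t$ alternatives. It has at most $\nu-s-t$ tree segments, each contributing $L$. So it suffices to prove
$$\sum_{a\in A,\ x\in X}\big[\Delta(n-\operatorname{rk}_a(x))+(2h+3)M\big]\le L(s+t-1). \tag{4}$$
We may assume $s,t\ge1$. Put $y=t/n$. For each agent, $\sum_{x\in X}(n-\operatorname{rk}_a(x))\le n^2(y-y^2/2)$. Also $(2h+3)Mn\le\gamma L/4$ for large $L$, and $y\le2(y-y^2/2)$. The left side of (4) is therefore at most
$$sL(\kappa-\gamma/2)(y-y^2/2).$$
By (3), this is at most $(1-\gamma/8)L(s+t)$, which suffices when $s+t\ge8/\gamma$. When $s+t<8/\gamma$, it is at most $\kappa Lst/n\le L$, provided $n_0$ is large. ∎

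**Lemma 4.3.** *Condition on the presence of a copy $\varphi$ of $W$. The expected number of present copies that share a cell with $\varphi$, including $\varphi$ itself, is at most $\Lambda=L^{C}\mu(W)/N$, where $C$ is a constant.*

*Proof.* For such a copy $\psi$, let $J\subseteq W$ consist of the vertices and edges that $\psi$ sends to cells and pairs of $\varphi$. Then $\varphi^{-1}\psi$ embeds $J$ in $W$. Given $J$ and this embedding, the number of choices for $\psi$ is at most
$$N^{v(W)-v(J)}\prod_{w\in W}(d)_{\deg_Ww}/(d)_{\deg_Jw},$$
where $\deg_Jw=0$ for $w\notin J$. Each has conditional probability at most $2(dN)^{e(J)-e(W)}$. Together they contribute at most $2\mu(W)/\mu(J)$.

Suppose $J$ has $k\ge1$ components and $q$ whole segments. It then has at most $k+q$ nodes, and cutting at the nodes splits it into at most $4(k+q)$ paths of length at most $L$. By the girth bound, each path and its image are determined by their endpoints. So there are $L^{O(k+q)}$ choices for $J$ and its embedding.

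In passing from $\mu(J)$ to (2), only vertices of degree zero or three matter, each by a factor of at most two. There are $O(k+q)$ of them, and $\chi(J)\ge-q$. Applying Lemma 4.2 to each component gives
$$\mu(J)\ge2^{-O(k+q)}(d-1)^{kL+Mq}\ge2^{-O(k+q)}N(d-1)^{M(k+q-1)}.$$
Since $(d-1)^M$ exceeds every fixed power of $L$, summing over $k$ and $q$ proves the lemma. ∎

*Proof of Theorem 4.1.* Call a present copy *faithful* if its roots are at the distances $\ell_{ax}$ in the whole multigraph. If a present copy is not faithful, two of its cells are joined by a path of some length $j\le L-M$ that uses none of its pairs and no other cell of it. Conditioned on the copy, the expected number of such paths is at most
$$\sum_{j\le L-M}(d\,v(W))^2\,(Nd(d-1))^{j-1}\cdot2(dN)^{-j}=O\big(L^4(d-1)^{-M}\big)=o(1).$$

Let $Y$ be the largest number of faithful copies with pairwise disjoint cells, and let $\mu'=(1+o(1))\mu(W)$ be the expected number of present copies. Keep each faithful copy independently with probability $p=1/(2\Lambda)$, and then discard one copy from each intersecting pair. This shows that
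$$\mathrm EY\ge p\mu'/2-p^2\mu'\Lambda/2=\mu'/(8\Lambda)\ge NL^{-C-1}.$$

Now perform a switching, which involves at most four cells. A faithful copy stays faithful unless it contains one of these cells, or has a root within distance $(L-M)/2$ of one of them in the new multigraph. This is because a new shortcut must use a new pair. A ball of radius $r$ has at most $3(d-1)^r$ cells, so $Y$ changes by at most $16\sqrt N(d-1)^{-M/2}$. By (F3),
$$\Pr[Y=0]\le2\exp\left(-\frac{(d-1)^M}{256\,d\,L^{2C+2}}\right)\le e^{-L^2}.$$
There are only $e^{O(L\log L)}$ profiles of size at most $2\sqrt L$. A union bound and (F1) finish the proof. ∎

## 5 Upper Bounds on Robustness

**Theorem 5.1.** *Fix $d\ge3$ and $\gamma\in(0,1)$. There is an $n_0$ such that w.h.p., for all $n\ge n_0$,*
$$\xi_n(G)\le1+(1+\gamma)k/L,\qquad\text{where }k=\lfloor(\kappa+\gamma)L/n^2\rfloor .$$

We deduce this from a deterministic statement. In this section edges have a common positive length, and $|J|$ denotes the total length of a subgraph. Define the *potential*
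$$\pi_s(J)=|J|+s\,\chi(J),$$
and put $\theta=n^{-3/2}$. Call a graph *$n$-sparse* if its diameter is at most $1$ and $\pi_{1-\theta}(J)\ge0$ whenever $|J|\le2n^2$.

**Proposition 5.2.** *Fix $c>\kappa$ and $\zeta\in(0,1)$, and put $\epsilon=c/n^2$. For all large $n$, there is a profile $R$ that has no realization in any $n$-sparse graph such that, whenever $xR_ax'$:*

* **(G1)** $\operatorname{dist}(a,x')\ge(1+n^{-2})\operatorname{dist}(a,x)$;
* **(G2)** $\operatorname{dist}(a,x')\ge\operatorname{dist}(a,x)+\epsilon$ *if* $\operatorname{dist}(a,x)\ge1-\zeta$.

*Proof of Theorem 5.1 from Proposition 5.2.* Let $G$ satisfy Lemma 3.2, and suppose first that $n^2\le10L$. With edge length $1/(L+M)$, the graph is $n$-sparse, since $2M/L\le\theta$ for large $L$. If the theorem fails for $n$, every profile has a realization with margin greater than $1+(1+\gamma)k/L$.

If $k\ge1$, then $k\ge L/n^2$, which gives (G1). If $k=0$, then $L+M<n^2$, and (G1) holds because distances are whole numbers of edges. Next suppose that $x$ is at least $(L+M)/(1+\gamma)$ edges from $a$. Then $x'$ is farther by more than $k$ edges, and hence by at least
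$$k+1>(\kappa+\gamma/2)(L+M)/n^2$$
edges. This is (G2) with $c=\kappa+\gamma/2$ and $1-\zeta=1/(1+\gamma)$, a contradiction.

Finally, the size $n'=\lfloor\sqrt{10L}\rfloor$ has $k=0$. So $\xi_{n'}(G)=1$, and the same holds for all larger sizes. ∎

The proof of Proposition 5.2 has two steps. We first show that almost every agent–alternative pair uses one long path, and that these paths obey the budget. We then show that sharing them does not help. An entropy bound limits sharing to three pairs per path, and the triangle inequality makes that much sharing too costly.

We choose a small $\eta>0$ depending on $c$, then a large $K\ge10$ depending on $\eta$, and then take $n$ large. Put $\lambda=1-K/n$.

### 5.1 A Hard Profile

Fix a set $T$ of $t=\lfloor\tau n\rfloor-1$ alternatives, and an alternative $x_0\notin T$. Let $\lceil\eta n\rceil$ *special* agents have uniformly random rankings. Every other agent is *ordinary*: it ranks $x_0$ first, then $T$ in uniformly random order, and then the rest. All choices are independent.

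We call the $n$ agents and the members of $T$ *terminals*. Put $u(a,x)=1-\operatorname{rk}_a(x)/n$. This lies in $[1-\tau,1]$ when $a$ is ordinary and $x\in T$.

A *predictor* is a function $f:[n]\times T\to[0,\infty]$. It *explains* a set $Z\subseteq[n]\times T$ if $f(a,x)<f(a,x')$ whenever both pairs lie in $Z$ and $xR_ax'$. We fix two kinds of families of predictors, neither depending on $R$.

**Graph predictors.** Take a multigraph with at most $m_0=10n^2/K$ edges and $m_0+2n$ vertices, with the terminals placed at vertices. Classify its positive edge weightings $w$ by the signs of all the forms
$$w_e-jn^{-5}w_{e'},\qquad e,e'\text{ edges},\quad j=0,1,\dots,n^5 .$$
Choose one weighting from each class, and put its shortest-path distance into the family $\mathcal P$. Any $b$ linear forms in $m$ variables have at most $(2b+1)^m$ sign patterns. Hence, for an absolute constant $C_0$,
$$\ln|\mathcal P|\le C_0(n^2/K)\ln n. \tag{5}$$

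**Link predictors.** A *frame* is a multigraph with at most $8n$ vertices and $9n$ edges, with the terminals placed at vertices. Its edge lengths are multiples of $n^{-4}$ and total at most $7K$. There are $n^{O(n)}$ frames. Viewing edges as intervals, fix on each frame $O(n^2)$ *marks* that include all vertices and come within $\epsilon/20$ of every point.

For $i,j\in\{0,1\}$, a *link of type $(i,j)$* is a triple $(p,q,\ell)$. Here $p$ and $q$ are marks, and $1-\ell$ is a multiple of $\epsilon/10$ in $[0,K/n]$. We require $p$ to be a vertex if $i=0$, and $q$ to be a vertex if $j=0$. For $1\le m\le n^2$, the family $\mathcal P_{ij}(m)$ consists of the functions
$$f(a,x)=\min_{(p,q,\ell)}\big[\operatorname{dist}(a,p)+\ell+\operatorname{dist}(q,x)\big]$$
given by a frame and at most $m$ links of type $(i,j)$, with distances taken in the frame.

A frame has at most $C'n^{3+i+j}$ such links, with $C'\ge1$ independent of $n$. It therefore has at most $(eC'n^{3+i+j}/m)^m$ sets of at most $m$ links. Since $m\ln(eC'n^2/m)\le C'n^2$,
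$$\ln|\mathcal P_{ij}(m)|\le(1+i+j)\,m\ln n+O(n^2). \tag{6}$$

**Lemma 5.3.** *For large $n$, some outcome $R$ has all of the following properties.*

* **(R1)** *For distinct $x,x'\in T$, at least $\eta^3n/2$ agents rank $x'$ at least $(1-2\eta)n$ places below $x$.*
* **(R2)** *For distinct ordinary agents $a,a'$, at least $\eta^3n/2$ alternatives lie among both the first $\eta t$ members of $T$ for $a$ and the last $\eta t$ members of $T$ for $a'$.*
* **(R3)** *For every set $A$ of ordinary agents and every $X\subseteq T$, we have $\big|\sum_{A\times X}(u(a,x)-1+\tau/2)\big|\le\eta n^2$.*
* **(R4)** *If a member of one of the above families $\mathcal F$ explains $Z$, then $|Z|\ln n\le\ln|\mathcal F|+3n^2$.*

The proof is in Appendix A. We fix this $R$, and suppose that it has a realization in an $n$-sparse graph satisfying (G1) and (G2).

### 5.2 The Structure of a Realization

An *ear* of a subgraph $J$ is a path with at least one edge that has both ends in $J$, but no other vertex and no edge in $J$. Adding an ear $E$ changes $\pi_s$ by $|E|-s$. Any path with both ends in $J$ splits into ears and subpaths of $J$.

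Start with the vertices occupied by terminals, and keep adding ears of length at most $2K/n$ until none remains. Call the result $F$. The potential $\pi_{1-\theta}$ starts at no more than $2n$ and drops by more than $2/3$ at each step, so there are fewer than $3n$ steps. Thus $|F|\le6K$, and $F$ subdivides a multigraph with at most $8n$ vertices and $9n$ edges whose vertices include the terminals.

By construction, every path of length at most $2K/n$ with both ends in $F$ lies in $F$. It follows that all paths of length at most $K/n$ from $F$ to a given vertex have the same last vertex in $F$, since two different last vertices would yield a short ear. We call this last vertex the *gate* of the given vertex.

A terminal has *type* $0$ if it is the only terminal in its component of $F$, and type $1$ otherwise. In the first case the component is a single vertex, because ears have distinct ends. Give a terminal of type $i$ the weight $b_i$, where $b_0=1$ and $b_1=1/2$. The total weight $Q$ is at least the number of components of $F$, so $\chi(F)\le Q$.

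Choose a shortest path $P_{ax}$ for each $(a,x)\in[n]\times T$. Among the subgraphs $B$ with
$$F\subseteq B\subseteq F\cup\bigcup P_{ax},$$
take one that minimizes $\pi_\lambda$, and is minimal under inclusion subject to this. All these subgraphs have length at most $2n^2$. Call $(a,x)$ *inner* if $P_{ax}\subseteq B$, and *outer* otherwise.

**Lemma 5.4.** *Every component of $B$ contains a terminal, and there are at most $\eta^4n^2/4$ inner pairs.*

*Proof.* A component without terminals is disjoint from $F$. It has $\pi_\lambda\ge0$, trivially if $\chi\ge0$ and by sparsity otherwise, so it could be deleted. A leaf that is not a terminal could also be deleted. Hence neither exists.

We have $\pi_\lambda(B)\le\pi_\lambda(F)\le2n$, and
$$0\le\pi_{1-\theta}(B)=\pi_\lambda(B)+(K/n-\theta)\chi(B). \tag{7}$$
So $\chi(B)\ge-3n^2/K$. Suppress the nonterminal vertices of degree two. If $e'$ edges remain, then at most $2n+2e'/3$ vertices remain, and therefore $e'\le6n+9n^2/K\le m_0$.

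Let $w$ be the edge lengths of this multigraph, and let $w'$ be the representative of their class. Suppose $(a,x)$ and $(a,x')$ are inner and $xR_ax'$. Let $P=P_{ax}$, let $P'$ be any path in $B$ from $a$ to $x'$, and let $e^*$ be a $w$-heaviest edge of $P\cup P'$. By (G1),
$$w(P')-w(P)\ge w(P')/(n^2+1)\ge w_{e^*}/(n^2+1).$$
For every edge $e$ of $P\cup P'$, the ratios $w_e/w_{e^*}$ and $w'_e/w'_{e^*}$ differ by at most $n^{-5}$. There are at most $n^2$ edges, so $w'(P')>w'(P)$.

A member of $\mathcal P$ thus explains the inner pairs. By (5) and (R4), there are at most $2C_0n^2/K$ of them. Take $K\ge8C_0/\eta^4$. ∎

**Lemma 5.5.** *The path of an outer pair contains exactly one ear of $B$, and this ear has length at least $\lambda$. The set $\mathcal E$ of distinct ears that arise in this way satisfies*
$$\sum_{E\in\mathcal E}(1-|E|)\le Q+o(n).$$

*Proof.* If $P_{ax}$ contains $r\ge1$ ears of $B$, the choice of $B$ forces their total length to be at least $\lambda r$. As $|P_{ax}|\le1$, we get $r=1$.

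Let $E\ne E'$ belong to $\mathcal E$. Then $E'\not\subseteq B\cup E$, since no proper subpath of $E$ is an ear of $B$. So $E'$ contains $r\ge1$ ears of $B\cup E$, of total length $\ell\le1$. The choice of $B$ gives $|E|+\ell\ge\lambda(1+r)$. Hence $r=1$ and $\ell\ge2\lambda-1>1/2$. In particular, the midpoint of $E'$ lies outside $B\cup E$.

Now add the members of $\mathcal E$ to $B$ one at a time. Each $E$ has a new midpoint, so it contains at least one ear of the current graph, and it changes $\pi_{1-\theta}$ by at most $|E|-1+\theta$. The final potential is nonnegative. Using the identity in (7) and $\chi(B)\le2n$, we obtain
$$\sum_{E\in\mathcal E}(1-|E|)\le\pi_{1-\theta}(B)+\theta n^2\le\pi_\lambda(F)+2K+\sqrt n\le Q+8K+\sqrt n. \qquad∎$$

### 5.3 Limits on Sharing

Outer pairs are at distance at least $\lambda\ge1-\zeta$. Applying (G2) along the rest of the list of $a$ gives
$$1-\operatorname{dist}(a,x)\ge\epsilon n\,u(a,x)\qquad\text{for outer }(a,x). \tag{8}$$
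Similarly, if $(a,x')$ is outer and $a$ ranks $x$ exactly $r$ places above $x'$, then
$$\operatorname{dist}(a,x')-\operatorname{dist}(a,x)\ge r\epsilon. \tag{9}$$
Indeed, either (G2) applies at every intermediate step, or the difference exceeds $\zeta-K/n\ge\epsilon n$.

Call a terminal *bad* if it lies in at least $\eta^3n/4$ inner pairs. By Lemma 5.4, each side has at most $\eta n$ bad terminals. Let $A$ be the set of ordinary agents that are not bad. Let $T^*$ be the set of members of $T$ within distance $4K/n$ of $x_0$. Obtain $X$ from $T$ by removing the bad alternatives, and also removing $T^*$ if $|T^*|\le\eta n$. Then $|A|=(1-O(\eta))n$ and $|X|=(\tau-O(\eta))n$.

**Lemma 5.6.** *For distinct $a,a'\in A$ and distinct $x,x'\in X$,*
$$\operatorname{dist}(a,x)>2K/n,\qquad\operatorname{dist}(x,x')\ge(1-2\eta)\epsilon n,\qquad\operatorname{dist}(a,a')\ge(\tau-2\eta)\epsilon n .$$

*Proof.* Suppose $\operatorname{dist}(a,x)\le2K/n$. Since $a$ ranks $x_0$ first, $\operatorname{dist}(a,x_0)\le2K/n$. So $x\in T^*$, and hence $|T^*|>\eta n$. But $a$ is within $6K/n$ of every member of $T^*$, which makes all those pairs inner. Then $a$ is bad, a contradiction.

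Since $x'$ is not bad, some agent $b$ in (R1) has $(b,x')$ outer. The second bound follows from (9) and the triangle inequality.

By (R2), there is a $y\in T$ that is early for $a$ and late for $a'$, with $(a',y)$ outer. There is likewise a $y'$ with the roles of the agents reversed. By (9),
$$2\operatorname{dist}(a,a')\ge[\operatorname{dist}(a,y')-\operatorname{dist}(a,y)]+[\operatorname{dist}(a',y)-\operatorname{dist}(a',y')]\ge2(1-2\eta)t\epsilon ,$$
which gives the third bound. ∎

Say that $E\in\mathcal E$ *serves* $(a,x)\in A\times X$ if $E\subseteq P_{ax}$. The rest of $P_{ax}$ then consists of two *tails*, of total length at most $K/n$. By the first bound of Lemma 5.6, all pairs served by $E$ traverse it in the same direction.

Suppose $E$ serves some pair, and let $p$ and $q$ be the gates of its entry and exit. Each served path runs from $a$ to $p$ inside $F$, and from $q$ to $x$ inside $F$. Therefore
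$$\operatorname{dist}(a,x)=\operatorname{dist}_F(a,p)+\operatorname{dist}(p,q)+\operatorname{dist}_F(q,x) \tag{10}$$
for served pairs, with $\lambda\le\operatorname{dist}(p,q)\le1$. For all other pairs, the right side of (10) is an upper bound on the left.

The agents served by $E$ lie in one component of $F$, so they have a common type $i$. The alternatives likewise have a common type $j$. We call $(i,j)$ the type of $E$. If $i=0$, then $E$ serves only one agent, which is located at $p$. The same holds for $j$ and $q$. Call $E$ *crowded* if it serves more than $1+i+j$ pairs.

**Lemma 5.7.** *Crowded ears serve $O(n^2/\log n)$ pairs in total.*

*Proof.* Suppose there are $m\ge1$ crowded ears of type $(i,j)$, serving a set $Z$ of pairs. Rounding up the edge lengths of the multigraph underlying $F$ gives a frame, and changes each distance in $F$ by at most $9n^{-3}$. For each of the $m$ ears, move $p$ and $q$ to nearest marks and round $\operatorname{dist}(p,q)$. This gives a link of type $(i,j)$.

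By (10), the resulting predictor differs from the true distance on $Z$ by at most $18n^{-3}+\epsilon/5<\epsilon/2$. By (G2), it explains $Z$. Now (6) and (R4) give
$$|Z|\le(1+i+j)m+O(n^2/\log n).$$
Since $m\le|Z|/(2+i+j)$, the lemma follows. ∎

### 5.4 Exceeding the Budget

*Proof of Proposition 5.2.* Let $E$ be an ear of type $(i,j)$ that is not crowded. For each pair that it serves, (8) gives
$$1-|E|\ge\epsilon n\,u(a,x)+(\text{total length of the tails of }P_{ax}). \tag{11}$$
Put $\sigma_0=1$ and $\sigma_1=\tau$. If $E$ serves two distinct pairs $(a,x)$ and $(a',x')$, their four tails have total length at least $\operatorname{dist}(a,a')+\operatorname{dist}(x,x')$. By Lemma 5.6, this is at least $(\sigma_i-2\eta)\epsilon n$. Here we use that $x\ne x'$ when $i=0$.

So if $E$ serves at least two pairs, the average tail term in (11) is at least $(\sigma_i/2-\eta)\epsilon n$. Average (11) over the at most $1+i+j$ served pairs. Whether there is one pair or several, we obtain
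$$\frac{1-|E|}{\epsilon n}\ge\sum_{(a,x)\text{ served by }E}\big[g_{ij}(u(a,x))-\eta\big],\qquad g_{ij}(u)=\min\left\{u,\ \frac{u+\sigma_i/2}{1+i+j}\right\}. \tag{12}$$

Each $g_{ij}$ is concave, so on $[1-\tau,1]$ it lies above its chord. The chord has slope in $[0,1]$. At $u=1-\tau/2$ it takes the value $\bar g_{ij}=\frac12(g_{ij}(1-\tau)+g_{ij}(1))$. These values are as follows.

| $(i,j)$ | $\bar g_{ij}$ | $\kappa\,\bar g_{ij}$ | $b_i/\tau+b_j$ |
|---|---|---|---|
| $(0,0)$ | $1-\tau/2$ | $(3+\sqrt3)/2$ | $(3+\sqrt3)/2$ |
| $(0,1)$ | $7/8-\tau/2$ | $1.899\ldots$ | $1.866\ldots$ |
| $(1,0)$ | $3/4-3\tau/8$ | $1.774\ldots$ | $1.683\ldots$ |
| $(1,1)$ | $1/3$ | $1.244\ldots$ | $1.183\ldots$ |

In every row, $\kappa\bar g_{ij}\ge b_i/\tau+b_j$ and $\bar g_{ij}\ge1/3$.

Let $s_in$ be the number of agents of type $i$ in $A$, and let $t_jn$ be the number of alternatives of type $j$ in $X$. From here on, the constants in $O(\eta)$ depend only on $c$. By Lemmas 5.4 and 5.7, all but $\eta n^2$ pairs of $A\times X$ are served by ears that are not crowded. Sum (12), replace each $g_{ij}$ by its chord, and apply (R3) to each of the four blocks. This gives
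$$\frac1n\sum_{E\in\mathcal E}(1-|E|)\ge c\sum_{i,j}s_it_j\,\bar g_{ij}-O(\eta).$$

On the other hand, $s_0+s_1=1-O(\eta)$ and $t_0+t_1=\tau-O(\eta)$. By Lemma 5.5, the same quantity is at most
$$\sum_ib_is_i+\sum_jb_jt_j+O(\eta)=\sum_{i,j}s_it_j\,(b_i/\tau+b_j)+O(\eta)\le\kappa\sum_{i,j}s_it_j\,\bar g_{ij}+O(\eta).$$
As $\sum_{i,j} s_it_j\bar g_{ij}\ge1/6$ for small $\eta$, we conclude that $c-\kappa=O(\eta)$. This is false when $\eta$ is small enough. ∎

Theorems 4.1 and 5.1 prove (1). Letting $\gamma$ tend to zero gives the following.

**Corollary 5.8.** *Fix $d\ge3$, and let $G$ be a uniformly random $d$-regular graph on $N$ vertices with unit edge lengths. W.h.p.:*

1. *The largest $n$ for which $G$ generates a market profile is $(1+o(1))\sqrt{(2+\sqrt3)\log_{d-1}N}$.*
2. *If $n=n(N)\to\infty$, then $\xi_n(G)\le1+(2+\sqrt3+o(1))/n^2$.*
3. *If also $(\log N)/n^2\to\infty$, then $\xi_n(G)=1+(2+\sqrt3+o(1))/n^2$.*

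## 6 Commentary and Open Problems

Table 2 summarizes our results for large $n$ and fixed $d$.

| Generating space | Best value of $\xi-1$ |
|---|---|
| Random $d$-regular, $L\le(2-\sqrt3-\delta)n^2$, $\delta>0$ fixed | No market is generated |
| Random $d$-regular, $(2-\sqrt3+\delta)n^2\le L$ | $\Theta(n^{-2})$ |
| Random $d$-regular, $L/n^2\to\infty$ | $(2+\sqrt3+o(1))\,n^{-2}$ |
| Euclidean | At least $\frac12n^{-3/2}$ |

*Table 2. The statements about random graphs hold w.h.p.*

In the learning model of [6], the matching is guaranteed to be correct only once the agents' error has fallen to the robustness. In a large market generated by a typical expander, they must therefore learn their utilities to relative accuracy about $3.73/n^2$ or better. A larger graph or a larger fixed degree does not relax this requirement. The best Euclidean markets tolerate an error larger by a factor of order at least $\sqrt n$. So being hard to embed does not make a space a good host for robust markets.

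Several questions remain. Our upper bound uses small diameter and local sparsity, and never uses expansion. It makes no claim about expanders built for the purpose or given unequal edge lengths, and we do not know the answer for the classical Ramanujan graphs. The constant $2+\sqrt3$ comes from a profile with a common set of popular alternatives. For a uniformly random profile, the budget calculation of Section 3 suggests the constant $4$, which we have not proved. Finally, our upper bound also applies to the probabilistic robustness of [6], which never exceeds the robustness, but its sharp value for random regular graphs is open.

## A Proof of Lemma 5.3

We show that each property holds with probability $1-o(1)$ as $n\to\infty$. We use Hoeffding's bound [10]: a sum $S$ of $k$ samples from a population in $[0,1]$, drawn with or without replacement, satisfies $\mathrm E\,e^{z(S-\mathrm ES)}\le e^{z^2k/8}$ for all real $z$.

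**(R1) and (R2).** Each special agent independently puts $x$ in its top $\eta n$ places and $x'$ in its bottom $\eta n$ places with probability $(1+o(1))\eta^2$. The number that do so has mean $(1+o(1))\eta^3n$. The count in (R2) is hypergeometric, with mean $(1+o(1))\eta^2t>\eta^3n$. Each count is below $\eta^3n/2$ with probability $e^{-\Omega(n)}$, and there are $O(n^2)$ counts.

**(R3).** Fix $A$ and $X$. The sum has mean $O(n)$. The contributions of different agents are independent, and each is a sum of samples without replacement. A deviation of $\eta n^2/2$ therefore has probability at most $2e^{-\eta^2n^2/2}$. There are at most $4^n$ choices of $A$ and $X$.

**(R4).** Every agent, special or ordinary, orders $T$ uniformly and independently. Fix a predictor $f$ and a set $Z$, and let $z_a$ be the number of pairs of $Z$ that contain $a$. Since $z!\ge n^ze^{-n}$, the probability that $f$ explains $Z$ is at most
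$$\prod_a\frac1{z_a!}\le e^{n^2}n^{-|Z|}.$$
If $|Z|\ln n>\ln|\mathcal F|+3n^2$, this is less than $e^{-2n^2}/|\mathcal F|$. Summing over $f\in\mathcal F$, over at most $2^{n^2}$ sets $Z$, and over the $O(n^2)$ families gives $o(1)$. ∎
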